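# STABILITY OF FULL-NT STEP INTERIOR-POINT ALGORITHMS BASED ON ALGEBRAICALLY EQUIVALENT TRANSFORMATIONS: THE THRESHOLD 8/9 UNDER STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a constant update parameter $\theta$ the full Nesterov-Todd step algorithms of Darvay and Rigó [5] can sustain at the end of the central path, and which function $\varphi$ in the algebraically equivalent transformation (AET) permits the largest value. We consider strictly feasible $P_*(\kappa)$-horizontal linear complementarity problems over Cartesian products of symmetric cones that have a strictly complementary solution. An algorithm is called stable if, for small barrier parameter, it keeps its iterates near the central path at a steady lag behind that parameter. For $\varphi\in C^3$ we prove that, apart from borderline cases, stability is decided by explicit multipliers which depend neither on the rank nor on $\kappa$. If both solution vectors are nonzero in some irreducible block, then no function is stable for $\theta>8/9$. The function $\varphi(t)=t^{7/8}$ is stable for every $\theta<8/9$. On such problems the thresholds of $\sqrt t$, $t-\sqrt t$ and $t$ are $2/3$, $0.7747\ldots$ and $2\sqrt2-2$.

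**JEL code:** C61

**Keywords.** Horizontal linear complementarity problem; symmetric cones; AET functions; full Nesterov-Todd step; stability threshold

## 1. Introduction

The polynomial complexity of interior-point algorithms (IPAs) for $P_*(\kappa)$-linear complementarity problems (LCPs) goes back to Kojima et al. [10]. Asadi et al. [1] carried the theory over to the Cartesian symmetric cone horizontal linear complementarity problem (SCHLCP), which covers linear, second-order cone and semidefinite optimization.

Darvay [3] obtained new search directions by applying a function $\varphi$ to the centering equation before linearizing it. The usual choices in this AET technique are $t$, $\sqrt t$ and $t-\sqrt t$, see [3, 4]. Illés et al. [9] analysed a whole class of functions at once. Darvay and Rigó [5] modified this class and treated the Cartesian $P_*(\kappa)$-SCHLCP with one full Nesterov-Todd (NT) step per iteration. Recently, Lee and Yun [12] gave a unified analysis of infeasible IPAs for LCPs. In each of these unified analyses all members of the class receive a bound of the same order. In [5] the update parameter $\theta$ has order $1/((1+\kappa)\sqrt r)$, where $r$ is the rank. These are sufficient conditions, so they cannot show that one function tolerates a larger update than another.

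The closest work on the end of the central path concerns the untransformed centering equation. For monotone LCPs, Gonzaga [7] obtained superlinear convergence with full steps under strict complementarity. For semidefinite problems, an example of Kojima et al. [11] suggested that fast convergence requires additional centering. Luo et al. [14] proved superlinear convergence with the NT direction by using corrector steps and shrinking neighbourhoods, and Sim [17] gave other sufficient conditions. Mohammad-Nezhad et al. [15] used higher-order steps to dispense with strict complementarity, under a regularity condition. Sharp constants are known in a different setting: the step fraction $2/3$ is the threshold for convergence of the dual estimates in affine scaling [8, 19]. Bruin et al. [2] studied primal-dual affine scaling as a dynamical system. We know of no earlier result that determines the best AET function for large constant updates.

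In this paper we determine how far $\theta$ can be increased in the algorithm of [5] once the barrier parameter is small. We assume strict feasibility, strict complementarity and $\varphi\in C^3$. We show that, to first order and in the limit, one iteration multiplies three components of the deviation from the central path by

$$\theta\alpha,\qquad \frac{\theta(\alpha-\frac12)}{\sqrt{1-\theta}},\qquad \frac{\theta(\alpha-1)}{1-\theta},$$

where $\alpha$ is a local exponent of $\varphi$. Thus $\log t$, $\sqrt t$ and $t$ each annihilate one component. The middle component is absent over the nonnegative orthant. When it is present, no function can control the last two components for $\theta>8/9$, whereas $t^{7/8}$ controls all three for every $\theta<8/9$. For fixed $\theta$, the neighbourhood of attraction has radius of order $1/(1+\kappa)$, as in [5]. How small the barrier parameter must be depends on the problem.

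The bound $8/9$ concerns steady path following in the sense of Definition 3.1. It does not exclude convergence of another kind, and we exhibit oscillating convergent runs beyond it.

Section 2 describes the problem. Section 3 recalls the algorithm and defines stability. In Section 4 we rescale the problem at the end of the central path. Section 5 contains the stability analysis and the main theorems. In Section 6 we reach the stable regime by a polynomial algorithm, and Section 7 concludes. The facts needed about Euclidean Jordan algebras are collected in the Appendix.

## 2. The Cartesian $P_*(\kappa)$-SCHLCP and its strictly complementary solutions

Let $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_m$ be a product of Euclidean Jordan algebras, with rank $r$, identity $e$ and cone of squares $\mathcal K$. We write $\|\cdot\|$ for the Frobenius norm, and $\|(x,s)\|^2=\|x\|^2+\|s\|^2$. Given linear operators $Q,R$ on $\mathcal V$ and $q\in\mathcal V$, we look for $z=(x,s)$ with

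$$Qx+Rs=q,\qquad \langle x,s\rangle=0,\qquad x\succeq0,\quad s\succeq0. \tag{SCHLCP}$$

Put $\mathcal L=\{(a,b):Qa+Rb=0\}$. The $P_*(\kappa)$-property means that every $(a,b)\in\mathcal L$ satisfies

$$\langle a,b\rangle+4\kappa\sum_{i=1}^m\max\{0,\langle a^{(i)},b^{(i)}\rangle\}\ge0. \tag{2.1}$$

Throughout the paper we assume that

- **(A1)** the pair $(Q,R)$ has the $P_*(\kappa)$-property;
- **(A2)** there is a strictly feasible point;
- **(A3)** there is a solution $z^*=(x^*,s^*)$ with $x^*+s^*\succ0$.

The solution need not be unique. By (A1) and (A2), for each $\mu>0$ there is a unique strictly feasible point with $x\circ s=\mu e$, see [1] and [5, Section 2]. These points form the central path.

The vectors $x^*$ and $s^*$ share a Jordan frame. Let $c$ be the sum of the idempotents of this frame on which $x^*$ is positive. Then $e-c$ plays the same role for $s^*$. Denote the eigenspaces of $L(c)$ by $\mathcal V(1)$, $\mathcal V(\frac12)$ and $\mathcal V(0)$.

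**Definition 2.1.** The problem is *curved* if $\mathcal V(\frac12)\ne\{0\}$, and *flat* otherwise.

Equivalently, the problem is curved if $x^*$ and $s^*$ are both nonzero in some irreducible block. Problems over the nonnegative orthant are flat. The optimality conditions of a semidefinite program with one block and $X^*\ne0\ne S^*$ are curved. An example with $2\times2$ matrices is $\min\{X_{22}:X_{11}=1,\ X\succeq0\}$.

We will use (2.1) in the following form.

**Lemma 2.1.** *Let $(a,b)$ satisfy (2.1).*

*(i) If $\langle a^{(i)},b^{(i)}\rangle=\beta_i^+-\beta_i^-$ with $\beta_i^\pm\ge0$ for all $i$, then $\sum_i\beta_i^-\le(1+4\kappa)\sum_i\beta_i^+$.*

*(ii) We have $\|(a,b)\|\le\sqrt{1+2\kappa}\,\|a+b\|$.*

*Proof.* Part (i) follows from $\max\{0,\beta_i^+-\beta_i^-\}\le\beta_i^+$. Taking $\beta_i^\pm=\frac14\|a^{(i)}\pm b^{(i)}\|^2$ gives $\|a-b\|^2\le(1+4\kappa)\|a+b\|^2$, which implies (ii). □

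For $w\succ0$ let $\Sigma_w(a,b)=a+P(w)b$. Apply (ii) to $(P(w)^{-1/2}a,P(w)^{1/2}b)$. This shows that $\Sigma_w$ is injective on every subspace whose elements satisfy (2.1). Since $\dim\mathcal L\ge\dim\mathcal V$, equality holds, and $\Sigma_w$ maps $\mathcal L$ bijectively onto $\mathcal V$.

## 3. AET functions and the algorithm with a constant update parameter

By an AET function we mean a $C^3$ function $\varphi$ with $\varphi'>0$ on an open subinterval of $(0,\infty)$ containing $1$. Let

$$f(t)=\frac{\varphi(1)-\varphi(t^2)}{t\varphi'(t^2)}. \tag{3.1}$$

For a strictly feasible $z$ and $\mu>0$, let $w\succ0$ be the NT scaling point, so that $P(w)s=x$, and put

$$v=v(z,\mu)=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu}.$$

Then $\langle x,s\rangle=\mu\|v\|^2$. The search direction of [5, (3.5)–(3.8)] is the unique solution of

$$\Delta z\in\mathcal L,\qquad \Sigma_w\Delta z=\sqrt\mu\,P(w)^{1/2}f(v). \tag{3.2}$$

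We study Algorithm 4.1 of [5], without its stopping test and with an arbitrary update parameter. We always write $\sigma=1-\theta$.

> **Algorithm 3.1: Full-NT step IPA with a constant update parameter**
>
> Let $\varphi$, $0<\theta<1$, $\mu^0>0$ and a strictly feasible $z^0$ be given.
>
> **for** $k=0,1,2,\ldots$ **do begin**
>
> &emsp; compute $\Delta z^k$ from (3.2) at $(z^k,\mu^k)$;
>
> &emsp; $z^{k+1}:=z^k+\Delta z^k$, $\quad\mu^{k+1}:=(1-\theta)\mu^k$;
>
> **end.**

Put $v^k=v(z^k,\mu^k)$. A run is *well defined* if every $z^k$ is strictly feasible and every $f(v^k)$ exists. The equality $v^k=\nu e$ says that $z^k$ is the central point with parameter $\nu^2\mu^k$. When $\theta$ is large, the iterates lag behind $\mu^k$, so we allow any factor $\nu>0$ in the domain of $f$.

**Definition 3.1.** Algorithm 3.1 is *stable at $\nu$* if for every $\eta>0$ there is $\eta'>0$ with the following property: each run with $\mu^0\le\eta'$ and $\|v^0-\nu e\|\le\eta'$ is well defined and satisfies $\|v^k-\nu e\|\le\eta$ for all $k$. It is *stable* if it is stable at some $\nu$.

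**Definition 3.2.** A *level* of $(\varphi,\theta)$ is a solution $\nu$ of $f(\nu)=-\theta\nu$. Its *exponent* and its *multipliers* are

$$\alpha=1+\frac{\nu^2\varphi''(\nu^2)}{\varphi'(\nu^2)},\qquad \rho_j=\frac{\theta(\alpha-j/2)}{\sigma^{j/2}},\quad j=0,1,2. \tag{3.3}$$

We put $\rho=\max\{|\rho_1|,|\rho_2|\}$ for curved problems and $\rho=|\rho_2|$ for flat ones.

Differentiating (3.1) gives $f'(t)=-2-\frac{f(t)}{t}\left(1+\frac{2t^2\varphi''(t^2)}{\varphi'(t^2)}\right)$. Hence, at a level,

$$f'(\nu)=-2+\theta(2\alpha-1). \tag{3.4}$$

For $\varphi(t)=t^\alpha$ with $\alpha>0$ we have $f(t)=(t^{1-2\alpha}-t)/\alpha$. A level exists exactly when $\alpha\theta<1$. It is then $\nu=(1-\alpha\theta)^{-1/(2\alpha)}$, and its exponent is $\alpha$.

Our negative results do not require $\varphi$ to belong to the class of [5]. The next proposition shows that the optimal function does belong to it.

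**Proposition 3.1.** *For $\frac12\le\alpha\le1$, the function $t^\alpha$ satisfies conditions (AET1) and (AET2) of [5] with $\xi=\frac12$.*

*Proof.* By [5, Proposition 3.1], it suffices to show that, for $t>\frac12$, the quotient $f(t)/(1-t^2)$ is bounded and

$$0\le1-t^2-tf(t)\le f(t)^2/4.$$

The quotient extends continuously to $[\frac12,\infty)$ and tends to $0$ at infinity. The left inequality is the weighted arithmetic-geometric mean inequality $\alpha+(1-\alpha)t^2\ge t^{2-2\alpha}$. The right one is equivalent to $(t+f(t)/2)^2\ge1$. It follows in the same way from

$$t+\frac{f(t)}2=\Big(1-\frac1{2\alpha}\Big)t+\frac1{2\alpha}t^{1-2\alpha}\ge1.\qquad\square$$

## 4. Rescaling the problem at the end of the central path

We now introduce coordinates in which the iteration remains smooth at $\mu=0$. Rescaling blocks by powers of $\sqrt\mu$ is a known tool in the study of semidefinite weighted paths [13, 16], and Lemma 4.2 below is a version of the block estimates of [14].

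Decompose $\mathcal V\times\mathcal V$ orthogonally into

$$E_0=\mathcal V(1)\times\mathcal V(0),\qquad E_1=\mathcal V(\tfrac12)\times\mathcal V(\tfrac12),\qquad E_2=\mathcal V(0)\times\mathcal V(1),$$

with projections $\pi_0,\pi_1,\pi_2$. Note that $z^*\in E_0$. Let $T_\omega$ act on $E_j$ as multiplication by $\omega^j$. For $\omega>0$ we have

$$T_\omega(x,s)=(Gx,\omega^2G^{-1}s),\qquad G=P(c+\omega(e-c)).$$

By Lemma A.1, such maps preserve (2.1). They also identify the step at $(z,\omega^2)$ with the step at $(T_\omega^{-1}z,1)$ for the subspace $T_\omega^{-1}\mathcal L$, and the two $v$-vectors have the same eigenvalues.

The first lemma describes the limit of these subspaces.

**Lemma 4.1.** *There are subspaces $H_j\subseteq E_j$ and linear maps $B_\omega$ from $H=H_0\oplus H_1\oplus H_2$ to $\mathcal V\times\mathcal V$, polynomial in $\omega$, with the following properties.*

*(i) $B_0$ is the inclusion, $B_1$ is a bijection onto $\mathcal L$, $H_0\subseteq\mathcal L$, and $T_\omega B_\omega=B_1T_\omega$ for $\omega>0$.*

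*(ii) The elements of $H$ satisfy (2.1), and $\Sigma_w:H\to\mathcal V$ is a bijection for every $w\succ0$.*

*(iii) $H_1\ne\{0\}$ if and only if the problem is curved.*

*Proof.* Let $F_j=\mathcal L\cap(E_0\oplus\cdots\oplus E_j)$ and $F_{-1}=\{0\}$. Choose a complement $N_j$ of $F_{j-1}$ in $F_j$. Then $\mathcal L=N_0\oplus N_1\oplus N_2$, and $\pi_j$ is injective on $N_j$. Put $H_j=\pi_jN_j$ and

$$B_\omega(\pi_jn)=\sum_{i\le j}\omega^{j-i}\pi_in,\qquad n\in N_j.$$

We have $T_\omega B_\omega(\pi_jn)=\omega^jn$, and (i) follows.

For $\omega>0$ the elements of $B_\omega H=T_\omega^{-1}\mathcal L$ satisfy (2.1). Letting $\omega\to0$ shows that those of $H$ do as well. As $\dim H=\dim\mathcal V$, we obtain (ii).

Finally, the bijection $\Sigma_e$ maps $H_1$ into $\mathcal V(\frac12)$ and $H_0\oplus H_2$ into $\mathcal V(1)\oplus\mathcal V(0)$. Therefore $\dim H_1=\dim\mathcal V(\frac12)$. □

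Next we show that the rescaled points stay bounded and away from the boundary.

**Lemma 4.2.** *The points $T_\omega^{-1}z$, where $0<\omega\le1$, $z$ is strictly feasible and $\|v(z,\omega^2)-e\|\le\frac12$, lie in a compact subset of $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$.*

*Proof.* Write $T_\omega^{-1}z=(X,S)$. For any feasible $z'=(x',s')$, Lemma 2.1(i) applied to $z-z'$ yields

$$\langle x,s'\rangle+\langle x',s\rangle\le(1+4\kappa)\big(\langle x,s\rangle+\langle x',s'\rangle\big).$$

Here $\langle x,s\rangle\le\frac94r\omega^2$. Taking for $z'$ a fixed strictly feasible point shows that $z$ is bounded. This bounds $\langle X,c\rangle=\langle x,c\rangle$ and $\langle S,e-c\rangle=\langle s,e-c\rangle$.

Now take $z'=z^*$. Since $x^*\succeq\lambda c$ and $s^*\succeq\lambda(e-c)$ for some $\lambda>0$, we obtain bounds on $\langle X,e-c\rangle=\omega^{-2}\langle x,e-c\rangle$ and $\langle S,c\rangle=\omega^{-2}\langle s,c\rangle$.

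Thus $X$ and $S$ have bounded traces. Together with $\det X\det S=(\det v)^2\ge4^{-r}$, this proves the lemma. □

We can now normalize the problem.

**Lemma 4.3.** *After a transformation of the type in Lemma A.1 and a change of $z^*$, we may assume that*

$$z^*=(c,e-c)\qquad\text{and}\qquad u:=(e-c,c)\in H_2.$$

*Proof.* Let $z$ be the central point with parameter $\omega^2$. Then $T_\omega^{-1}z\in z^*+B_\omega H$. By Lemma 4.2, and since $B_\omega$ tends to the inclusion, these points have a cluster point $(\bar X,\bar X^{-1})\in z^*+H$ as $\omega\to0$, with $\bar X\succ0$.

This is the only point of $z^*+H$ of the form $(Y,Y^{-1})$ with $Y\succ0$. Indeed, by strict convexity of $-\log\det$, the blockwise inner products of $Y-\bar X$ and $Y^{-1}-\bar X^{-1}$ are nonpositive, and they vanish only in blocks where $Y$ and $\bar X$ agree. By (2.1), all of them vanish.

The map $T_{-1}$ preserves $z^*+H$ and acts on both components by the same algebra automorphism. By uniqueness it fixes $(\bar X,\bar X^{-1})$, so $\bar X\in\mathcal V(1)\oplus\mathcal V(0)$. Consequently,

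$$J(x,s)=(P(\bar X)^{-1/2}x,\,P(\bar X)^{1/2}s)$$

preserves each $E_j$. Replace $\mathcal L,z^*,H_j,B_\omega$ by $J\mathcal L,Jz^*,JH_j,JB_\omega J^{-1}$. Then $(e,e)-z^*\in H$. The components of this vector are $u\in H_2$ and $(c,e-c)-z^*\in H_0\subseteq\mathcal L$. Hence $(c,e-c)$ is a strictly complementary solution, and we take it as the new $z^*$. □

From now on this normalization is in force. Given $\omega>0$, every $z$ with $Qx+Rs=q$ has a unique *coordinate* $y\in H$, defined by

$$T_\omega^{-1}z=Z(y,\omega):=z^*+B_\omega(u+y),\qquad\text{that is,}\qquad z=z^*+B_1T_\omega(u+y). \tag{4.1}$$

The map $Z$ is polynomial and $Z(y,0)=(e,e)+y$. The following lemma compares $y$ with the proximity to the central path. Its constants do not depend on the rank.

**Lemma 4.4.** *There are absolute constants $C_1\ge1$ and $0<\gamma_1\le1/(2C_1)$ with the following property. Let $y=(a,b)\in H$ with $e+a,e+b\succ0$. Let $W$ and $v$ be the scaling point and the $v$-vector of $(e+a,e+b)$ for $\mu=1$, and put $p=W^{1/2}-e$ and $d=v-e$.*

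*(i) If $\|y\|\le\gamma_1$, then $\|p\|+\|d\|\le C_1\|y\|$ and*

$$\Big\|d-\frac{a+b}2\Big\|+\Big\|p-\frac{a-b}4\Big\|\le C_1\|y\|^2.$$

*(ii) If $\sqrt{1+\kappa}\,\|d\|\le\gamma_1$, then $\|y\|\le C_1\sqrt{1+\kappa}\,\|d\|$.*

*Proof.* Let $\ell=\|p\|+\|d\|$. We have $e+a=P(e+p)(e+d)$ and $e+b=P((e+p)^{-1})(e+d)$. If $\ell\le\frac12$, then $(e+p)^{-1}=e-p+O(\ell^2)$, and (A.1) gives

$$a=d+2p+O(\ell^2),\qquad b=d-2p+O(\ell^2), \tag{4.2}$$

with absolute constants. In particular, $\ell\le2\|y\|+C\ell^2$ for an absolute $C\ge1$. So $\ell\le1/(2C)$ implies $\ell\le4\|y\|$.

Along the segment from $0$ to $y$, the quantity $\ell$ is continuous and starts from $0$. If $\|y\|<1/(8C)$, it therefore never reaches $1/(2C)$. Hence $\ell\le4\|y\|$, and (4.2) proves (i).

For (ii), in each block we have $\langle e+a,e+b\rangle=\|v\|^2$, $\operatorname{tr}(e+a)=\langle v,W\rangle$ and $\operatorname{tr}(e+b)=\langle v,W^{-1}\rangle$. It follows that

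$$\langle a^{(i)},b^{(i)}\rangle=\|d^{(i)}\|^2-\big\langle v^{(i)},\big((W^{1/2}-W^{-1/2})^2\big)^{(i)}\big\rangle.$$

Lemma 2.1(i) and $v\succeq e/2$ give

$$\|p\|^2\le\|W^{1/2}-W^{-1/2}\|^2\le2(1+4\kappa)\|d\|^2.$$

Thus $\ell\le4\sqrt{1+\kappa}\,\|d\|$. For $\gamma_1\le\frac18$ we may apply (4.2), which proves (ii). □

**Corollary 4.1.** *Let $0<\eta\le\gamma_1/\sqrt{1+\kappa}$. For all sufficiently small $\omega>0$, each strictly feasible $z$ with $\|v(z,\omega^2)-e\|\le\eta$ has a coordinate satisfying $\|y\|\le2C_1\sqrt{1+\kappa}\,\eta$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\omega\to0$. By Lemma 4.2, along a subsequence the points $Z(y,\omega)$ converge to an interior point. Since $B_\omega$ tends to the inclusion, the coordinates converge too. Their limit contradicts Lemma 4.4(ii). □

## 5. Stability analysis of the interior-point algorithms

We first remove the lag from the notation. Given $\nu$, put

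$$\omega^2=\nu^2\mu,\qquad g(t)=f(\nu t)/\nu. \tag{5.1}$$

Then $v(z,\omega^2)=v(z,\mu)/\nu$, and system (3.2) is unchanged if $(f,\mu)$ is replaced by $(g,\omega^2)$. By Lemma A.1, its solution satisfies $T_\omega^{-1}\Delta z=B_\omega h$, where $h=h(y,\omega)\in H$ solves

$$\Sigma_WB_\omega h=P(W)^{1/2}g(v). \tag{5.2}$$

Here $W$ and $v$ belong to the point $Z(y,\omega)$ and the parameter $1$.

Choose $0<\gamma_2\le\gamma_1$, depending only on $g$, such that $[1-C_1\gamma_2,1+C_1\gamma_2]$ lies in the domain of $g$. By Lemmas 4.1(ii) and 4.4(i), system (5.2) is also defined and nonsingular for $\omega=0$ and $\|y\|\le\gamma_2$. So $h$ is $C^1$ in a neighbourhood of this compact set. Since $\Sigma_eu=e$, we have $h(0,0)=g(1)u$.

The next lemma shows that only levels need to be considered.

**Lemma 5.1.** *If Algorithm 3.1 is stable at $\nu$, then $\nu$ is a level.*

*Proof.* Start from the central point with $v^0=\nu e$ and let $\mu^0\to0$. By Corollary 4.1 its coordinate tends to $0$. Therefore $T_\omega^{-1}z^1\to z^*+(1+g(1))u$, and

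$$\langle x^1,s^1\rangle/\omega^2\to(1+g(1))r.$$

Stability implies $v^1\to\nu e$, so $\langle x^1,s^1\rangle/\omega^2=\sigma\|v^1\|^2/\nu^2\to\sigma r$. Hence $g(1)=-\theta$. □

For $0\le\theta<1$, we call a $C^2$ function $g$ defined near $1$ a *$(\theta,\alpha)$-function* if

$$g(1)=-\theta,\qquad g'(1)=-2+\theta(2\alpha-1).$$

By (3.4), the function in (5.1) is of this type whenever $\nu$ is a level. Take a step with such a $g$ and replace $\omega$ by $\sqrt\sigma\,\omega$. By (4.1) and $T_{\sqrt\sigma}u=\sigma u$, the new coordinate is

$$\Phi(y,\omega)=T_{\sqrt\sigma}^{-1}\big(y+h(y,\omega)+\theta u\big). \tag{5.3}$$

The following lemma is the main step of the analysis.

**Lemma 5.2.** *Let $g$ be a $(\theta,\alpha)$-function, and let $M$ act on $H_j$ as multiplication by $\rho_j=\theta(\alpha-j/2)\sigma^{-j/2}$. For $\|y\|\le\gamma_2$ and all sufficiently small $\omega\ge0$,*

$$\|\Phi(y,\omega)-My\|\le C_2\sqrt{1+\kappa}\,\|y\|^2+\Gamma\omega.$$

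*Here $C_2>0$ depends only on $g$, while $\Gamma>0$ and the range of $\omega$ may also depend on the problem. In particular, $\Phi(0,0)=0$ and $D_y\Phi(0,0)=M$.*

*Proof.* Since $\Phi$ is $C^1$, it suffices to treat $\omega=0$. We use the notation of Lemma 4.4 and write $\approx$ for equality up to $O(\|y\|^2)$, with a constant depending only on $g$. Let $\Lambda$ act on $H_j$ as multiplication by $\theta(\alpha-j/2)$. We show that

$$\tilde h=-\theta u+(\Lambda-I)y\in H$$

nearly solves (5.2).

Taylor's formula for the eigenvalues gives $g(v)\approx-\theta e+g'(1)d$. By (A.1),

$$P(W)^{1/2}g(v)\approx-\theta e-2\theta p+g'(1)d.$$

Since $W=e+2p+p^2$ and $\|c\|_2\le1$, (A.1) also gives $P(W)c\approx c+4c\circ p$ and $\|P(W)-I\|=O(\|y\|)$. Hence

$$\Sigma_W\tilde h\approx-\theta e-4\theta\,c\circ p+\Sigma_e(\Lambda-I)y.$$

Subtracting and using Lemma 4.4(i), we obtain

$$\Sigma_W(h-\tilde h)\approx\frac{g'(1)}2(a+b)+\frac\theta2\big(2L(c)-I\big)(a-b)-\Sigma_e(\Lambda-I)y. \tag{5.4}$$

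The right-hand side is linear in $y=(a,b)$. For $y\in H_j$, the definition of $E_j$ gives

$$(2L(c)-I)(a-b)=(1-j)(a+b).$$

Moreover,

$$\frac{g'(1)}2+\frac{\theta(1-j)}2=\theta\Big(\alpha-\frac j2\Big)-1.$$

Thus the right-hand side of (5.4) vanishes on each $H_j$, and therefore on $H$.

As $\|p\|\le\frac12$, the operators $P(W)^{\pm1/2}$ have norm at most $4$. Apply Lemma 2.1(ii) to $h-\tilde h$ after scaling its components by $P(W)^{-1/2}$ and $P(W)^{1/2}$. This gives

$$\|h-\tilde h\|\le16\sqrt{1+2\kappa}\,\|\Sigma_W(h-\tilde h)\|=O\big(\sqrt{1+\kappa}\,\|y\|^2\big).$$

The result follows from (5.3) and $M=T_{\sqrt\sigma}^{-1}\Lambda$. □

We can now state the stability criterion.

**Theorem 5.1.** *Assume (A1)–(A3), and let $\nu$ be a level of $(\varphi,\theta)$.*

*(i) If $\rho<1$, then Algorithm 3.1 is stable at $\nu$. Moreover, there are $\tau_*>0$, depending only on $\varphi,\theta,\nu$, and $\bar\mu>0$, depending also on the problem, such that every run with*

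$$\mu^0\le\bar\mu,\qquad\|v^0-\nu e\|\le\frac{\tau_*}{1+\kappa}$$

*is well defined and converges to a solution. Along such a run,*

$$v^k\to\nu e,\qquad\frac{\langle x^{k+1},s^{k+1}\rangle}{\langle x^k,s^k\rangle}\to1-\theta.$$

*(ii) If $\rho>1$, then Algorithm 3.1 is not stable at $\nu$. More precisely, there is $\eta>0$ with the following property. For each $\mu^0\le\eta$, the starting points whose runs are well defined and satisfy $\|v^k-\nu e\|\le\eta$ for all $k$ form a Lebesgue null subset of $\{z:Qx+Rs=q\}$.*

*Proof.* Put $\omega_k=\nu\sqrt{\mu^k}$, and let $y^k$ be the coordinate of $z^k$ with respect to $\omega_k$.

(i) From $\rho_0=\theta+\sigma\rho_2$ we get $|\rho_0|<1$. The spaces $H_j$ are orthogonal, so Lemma 4.1(iii) gives $\|M\|\le\bar\rho:=\max\{\rho,|\rho_0|\}<1$. Let

$$\gamma_3=\min\Big\{\gamma_2,\frac{1-\bar\rho}{2C_2}\Big\},\qquad0<\gamma\le\frac{\gamma_3}{\sqrt{1+\kappa}}.$$

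By Lemma 5.2, for $\|y\|\le\gamma$ and small $\omega$,

$$\|\Phi(y,\omega)\|\le\frac{1+\bar\rho}2\|y\|+\Gamma\omega. \tag{5.5}$$

Hence, for all sufficiently small $\omega>0$, the following three statements hold.

- The ball $\|y\|\le\gamma$ is mapped into itself by $\Phi(\cdot,\omega)$.
- Its elements represent strictly feasible points at which the step is defined and $\|v(z,\omega^2)-e\|\le2C_1\gamma$. This follows from Lemma 4.4(i) and continuity.
- It contains the coordinate of every strictly feasible point with $\|v(z,\omega^2)-e\|\le\gamma/(2C_1\sqrt{1+\kappa})$. This is Corollary 4.1.

Since $\omega_k$ decreases and $\gamma$ can be arbitrarily small, the algorithm is stable at $\nu$. The largest admissible $\gamma$ gives $\tau_*=\nu\gamma_3/(2C_1)$.

From (5.5) and $\omega_k\to0$ we get $y^k\to0$. Thus $v^k\to\nu e$, and $z^k\to z^*$ by (4.1). The last limit follows from $\langle x^k,s^k\rangle=\mu^k\|v^k\|^2$.

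(ii) Let $H^+$ be the sum of the spaces $H_j$ with $|\rho_j|>1$, and let $H^-$ be the sum of the others. We have $H^+\ne\{0\}$, because $0\ne u\in H_2$ and because $H_1\ne\{0\}$ in the curved case. Choose $\beta>0$ such that $|\rho_j|\ge1+4\beta$ whenever $|\rho_j|>1$.

By continuity, there is $\gamma>0$ such that $\|D_y\Phi-M\|\le\beta$ for $\|y\|\le\gamma$ and $0\le\omega\le\gamma$. By Corollary 4.1, we can choose $\eta$ so that the runs in the statement never leave this set.

We use the standard invariant cone argument. Take two such runs with the same $\mu^0$, and write the difference of their coordinates as $\zeta^k_++\zeta^k_-$ with $\zeta_\pm^k\in H^\pm$. If $\|\zeta^k_+\|>\|\zeta^k_-\|$, the mean value inequality gives

$$\|\zeta^{k+1}_+\|>(1+2\beta)\|\zeta^k_+\|>\|\zeta^{k+1}_-\|.$$

The difference would then grow without bound, which is impossible. Hence $\|\zeta^0_+\|\le\|\zeta^0_-\|$.

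The coordinates of the starting points therefore lie on the graph of a Lipschitz map from a subset of $H^-$ to $H^+$. This graph is a null set. On the other hand, for every $\eta'>0$ the strictly feasible points with $\|v^0-\nu e\|<\eta'$ form a nonempty relatively open set. So the algorithm is not stable at $\nu$. □

Optimizing over the AET function yields our main result.

**Theorem 5.2.** *Assume (A1)–(A3).*

*(i) If the problem is curved and $\theta>8/9$, then Algorithm 3.1 is not stable for any $C^3$ AET function.*

*(ii) If $\theta<8/9$, then Algorithm 3.1 with $\varphi(t)=t^{7/8}$ is stable at $\nu=(1-7\theta/8)^{-4/7}$, and all conclusions of Theorem 5.1(i) hold.*

*(iii) On a curved problem, no other power $t^\alpha$, $\alpha>0$, is stable for all $\theta<8/9$.*

*Proof.* At every level of every AET function, (3.3) gives the identity

$$\sqrt\sigma\,\rho_1-\sigma\rho_2=\frac\theta2,$$

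in which $\varphi$ no longer appears. On a curved problem it implies

$$\rho\ge\frac{1-\sigma}{2(\sqrt\sigma+\sigma)}=\frac{1-\sqrt\sigma}{2\sqrt\sigma}.$$

The right-hand side exceeds $1$ exactly when $\sigma<1/9$. Lemma 5.1 and Theorem 5.1(ii) now prove (i).

For $\alpha=7/8$ we have

$$|\rho_1|=\frac{3\theta}{8\sqrt{1-\theta}},\qquad|\rho_2|=\frac{\theta}{8(1-\theta)}.$$

Both are strictly increasing in $\theta$ and equal $1$ at $\theta=8/9$. This proves (ii).

At $\theta=8/9$, formula (3.3) gives $\rho_1=\frac83(\alpha-\frac12)$ and $\rho_2=8(\alpha-1)$. So $\rho_1>1$ if $\alpha>7/8$, and $\rho_2<-1$ if $\alpha<7/8$. For slightly smaller $\theta$, either there is no level or $\rho>1$. This proves (iii). □

**Remark 5.1.** The proof of (i) uses only that $f$ is $C^2$, because (3.4) can serve as the definition of $\alpha$. The bound $8/9$ therefore holds for every $C^2$ right-hand side $f(v)$ in (3.2). This includes the directions $f=-\psi'$ given by $C^3$ kernel functions $\psi$, and all their multiples by a constant step length.

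The criterion also ranks the familiar functions.

**Corollary 5.1.** *Assume (A1)–(A3). For the functions in the table, Algorithm 3.1 is stable if $\theta$ is below the stated threshold and is not stable if $\theta$ is above it. Here $\beta_0$ is the positive root of $\beta^4+2\beta=1$.*

| $\varphi(t)$ | exponent $\alpha$ | flat problems | curved problems |
|---|---|---|---|
| $\log t$ | $0$ | $1/2$ | $1/2$ |
| $\sqrt t$ | $1/2$ | $2/3$ | $2/3$ |
| $t^{7/8}$ | $7/8$ | $8/9$ | $8/9\approx0.8889$ |
| $t$ | $1$ | $1$ | $2\sqrt2-2\approx0.8284$ |
| $t-\sqrt t$ | $1+\sigma/2$ | $1$ | $1-\beta_0^2\approx0.7747$ |
| $t^2$ | $2$ | $1/2$ | $2/(1+\sqrt{10})\approx0.4805$ |

*Proof.* For constant $\alpha$, the conditions $|\rho_2|<1$ and $|\rho_1|<1$ are equivalent to

$$\theta<\frac1{1+|\alpha-1|}\qquad\text{and}\qquad\theta<\frac2{1+\sqrt{1+(2\alpha-1)^2}},$$

respectively. For powers, the first condition guarantees that the unique level exists. For $\log t$ the unique level is $\exp(\theta/2)$.

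For $t-\sqrt t$ we have $f(t)=2t(1-t)/(2t-1)$. Its unique level satisfies $2\nu-1=1/\sigma$, so $\alpha=1+\sigma/2$, $\rho_2=\theta/2$ and $\rho_1=(1-\sigma^2)/(2\sqrt\sigma)$. The claims follow from Lemma 5.1 and Theorem 5.1. □

The threshold $1$ for $\varphi(t)=t$ on flat problems agrees with the fast convergence known for monotone LCPs [7]. A convex function has $\alpha\ge1$, so on curved problems it is never stable above $2\sqrt2-2$. The function $t^2-t+\sqrt t$ featured in [5, 9] satisfies

$$-\frac{f(\nu)}\nu=\frac{\nu^4-\nu^2+\nu-1}{2\nu^4-\nu^2+\nu/2}<\frac12.$$

It has no level, and hence is not stable, for $\theta\ge1/2$.

We close the section by showing that stability cannot be replaced by mere convergence in Theorem 5.2(i). With a tuned exponent, Algorithm 3.1 alternates by itself between centering and reducing the gap.

**Proposition 5.1.** *For each $\theta\in[8/9,1)$ there is $\alpha\in(\frac12,1)$ with the following property. Under (A1)–(A3), every run of Algorithm 3.1 with $\varphi(t)=t^\alpha$ and sufficiently small $\mu^0$ and $\|v^0-e\|$ is well defined, converges to a solution, and satisfies*

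$$v^{2k}\to e,\qquad v^{2k+1}\to e/\sqrt\sigma.$$

*Proof.* The function $(1-\sigma^\alpha)/\alpha$ is at least $4/3$ at $\alpha=\frac12$ and equals $1-\sigma$ at $\alpha=1$. Choose $\alpha\in(\frac12,1)$ at which it equals $1-\sigma^2$.

Let $\omega^2=\mu^{2k}$. Step $2k$ uses the $(0,\alpha)$-function $f$, for which $M=0$. By (5.1) with $\nu=\sigma^{-1/2}$, step $2k+1$ is a step with the same parameter $\omega^2$ and with $g(t)=f(\nu t)/\nu$. Since $g(1)=(\sigma^\alpha-1)/\alpha$, this is a $(1-\sigma^2,\alpha)$-function. The associated update changes $\omega^2$ to $\sigma^2\omega^2=\mu^{2k+2}$.

Two applications of Lemma 5.2 show that the coordinates $y^{2k+1}$ and $y^{2k+2}$ are $O(\|y^{2k}\|^2+\omega)$. If $y^0$ and $\mu^0$ are small, the coordinates therefore stay small and tend to $0$. Corollary 4.1 and (4.1) complete the proof. □

## 6. A polynomial algorithm that reaches the stable regime

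The number $\bar\mu$ in Theorem 5.1 is not known in advance. We show that it is not needed. Let

$$\delta=\|v(z,\mu)-e\|,\qquad\tau=\frac1{4(3+4\kappa)},\qquad\theta_0=\frac1{16(3+4\kappa)\sqrt r}.$$

Fix $\theta\in[\theta_0,8/9)$ and put $\nu=(1-7\theta/8)^{-4/7}$. We use three kinds of full-NT steps.

- A *centering step* uses $\varphi(t)=\sqrt t$ with parameter $\mu$.
- A *short step* is a centering step followed by $\mu:=(1-\theta_0)\mu$.
- A *long step* uses $\varphi(t)=t^{7/8}$ with parameter $\mu/\nu^2$ and is followed by $\mu:=(1-\theta)\mu$.

We need Lemmas 5.3, 5.6 and 5.10 of [5] for $\varphi(t)=\sqrt t$, with $\xi=0$ and $L_1=L_2=1$. They state that, from a strictly feasible point with $\delta\le\tau$, centering and short steps preserve strict feasibility. After a centering step the proximity is at most $(3+4\kappa)\delta^2\le\delta/4$, and after a short step it is at most $\tau$.

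> **Algorithm 6.1: IPA with short and long updates**
>
> Let $(z^0,\mu^0)$ be strictly feasible with $\delta\le\tau$, and let $0<\varepsilon<2r\mu^0$. Stop as soon as an accepted step gives $2r\mu\le\varepsilon$.
>
> **for** $i=1,2,\ldots$ **do begin**
>
> &emsp; take $i$ short steps and then $i$ centering steps;
>
> &emsp; take long steps as long as the new point is strictly feasible and has $\delta\le\tau$;
>
> &emsp; discard the first long step that fails this test, together with its update;
>
> **end.**

**Theorem 6.1.** *Under (A1) and (A2), Algorithm 6.1 finds a strictly feasible point with $\langle x,s\rangle\le\varepsilon$ after solving at most*

$$3\left\lceil16(3+4\kappa)\sqrt r\,\log\frac{2r\mu^0}\varepsilon\right\rceil$$

*systems (3.2). If (A3) also holds, there is a number $N$, depending on the problem, $\theta$ and the starting point but not on $\varepsilon$, such that all steps after the first $N$ are accepted long steps. The number of systems is then at most*

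$$N+\left\lceil\frac{\log(2r\mu^0/\varepsilon)}{\log(1/(1-\theta))}\right\rceil.$$

*Proof.* Every accepted point has $\delta\le\tau\le1/12$, so $\langle x,s\rangle\le2r\mu$. Each short step and each accepted long step multiplies $\mu$ by at most $1-\theta_0$. There are thus at most $\lceil\theta_0^{-1}\log(2r\mu^0/\varepsilon)\rceil$ such steps. Neither the centering steps nor the discarded steps outnumber the short steps. This gives the first bound.

Now omit the stopping test. In round $i$, the long steps begin with $\mu\le(1-\theta_0)^i\mu^0$ and $\delta\le4^{-i}\tau$. They form a run of Algorithm 3.1 with parameter $\mu/\nu^2$, along which $\|v^k-\nu e\|=\nu\delta$. By Theorem 5.2(ii), none of them fails if $i$ is large enough. Hence some round never ends, and the second assertion follows. □

## 7. Conclusions and further research

Under strict complementarity, AET functions with the same order of worst-case complexity behave differently at the end of the central path. Apart from borderline cases, their stability is decided by the level and the local exponent. On flat problems the untransformed equation is stable for every $\theta<1$. On curved problems a transformation strictly enlarges the stable range. The supremum of the stable update parameters is then $8/9$, and $t^{7/8}$ is stable for all smaller values.

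Several questions remain open. We did not treat the case $\rho=1$, which includes $t^{7/8}$ at $\theta=8/9$, and we gave no estimate of $\bar\mu$ in terms of the data. Without strict complementarity, the rescaling of Section 4 would need other weights. It would also be useful to classify the oscillating and non-central regimes beyond the threshold, of which Proposition 5.1 gives one example.

## Appendix

We use the following facts, for which we refer to [6, Chapters II–IV]. Here $L(a)b=a\circ b$ and $P(a)=2L(a)^2-L(a^2)$. For $a\succ0$, the map $P(a)$ is an automorphism of $\mathcal K$, and $P(a)^{1/2}=P(a^{1/2})$. Furthermore,

$$P(P(a)b)=P(a)P(b)P(a),\qquad\det(P(a)b)=(\det a)^2\det b.$$

An automorphism of $\mathcal K$ that fixes $e$ is an automorphism of the algebra.

An idempotent $c$ gives the orthogonal Peirce decomposition $\mathcal V=\mathcal V(1)\oplus\mathcal V(\frac12)\oplus\mathcal V(0)$. The map $P(c+\omega(e-c))$ acts on these spaces as multiplication by $1$, $\omega$ and $\omega^2$. For $\omega=-1$ it is an algebra automorphism. The space $\mathcal V(1)\oplus\mathcal V(0)$ is a subalgebra, and for its elements $a$ the maps $L(a)$ and $P(a)$ preserve all three Peirce spaces.

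Let $\|b\|_2\le\|b\|$ be the largest absolute value of an eigenvalue of $b$. Then $\|p\circ b\|\le\|p\|\,\|b\|_2$. Since $P(e+p)=I+2L(p)+P(p)$, it follows that

$$\|P(e+p)b-b-2p\circ b\|\le3\|p\|^2\|b\|_2. \tag{A.1}$$

A real function acts on an element of $\mathcal V$ through its eigenvalues. If the function is $C^1$, so is the resulting map [18].

**Lemma A.1.** *Let $G=P(a)$ with $a\succ0$, let $\beta>0$, and put $J(x,s)=(Gx,\beta G^{-1}s)$. Then $J$ preserves (2.1). If $(z,\mathcal L,\mu)$ is replaced by $(Jz,J\mathcal L,\beta\mu)$, then the eigenvalues of $v$ are unchanged, and the solution of (3.2) becomes $J\Delta z$.*

*Proof.* The map $J$ multiplies each $\langle x^{(i)},s^{(i)}\rangle$ by $\beta$, which proves the first claim. The new scaling point is $w'=\beta^{-1/2}Gw$, because $P(w')=\beta^{-1}GP(w)G$. The cone automorphism

$$U=\beta^{-1/2}P(w')^{-1/2}GP(w)^{1/2}$$

fixes $e$, so it is an algebra automorphism. The new $v$-vector is $Uv$, and $f(Uv)=Uf(v)$. Consequently, both sides of the equation in (3.2) are multiplied by $G$. □
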